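# Social learning with a little positional uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gibson (2024) studies agents who observe only their predecessor's action and hold subjective beliefs that put probability $\gamma$ on their true position, with the remainder spread uniformly. I determine how much this doubt can cost, over all population sizes and all the symmetric, unbounded signal structures of that model. Fix $\gamma\in(0,1)$ and suppose the average error probability with known positions is at most $x$. As $x\to0$, the largest possible average error is asymptotic to $\sqrt{(1-\gamma)x/2}$ in the worst equilibrium. In the best equilibrium it is asymptotic to $c(\gamma)\,x\log(1/x)$, for an explicit $c(\gamma)>0$. Learning is complete in every equilibrium, but it need not remain efficient. One signal structure has finitely many expected mistakes when positions are known, yet for every $\gamma<1$ and infinitely many population sizes $N$, all its equilibria make at least a constant times $\log N$.

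## 1 Introduction

Models of social learning ask whether people who watch one another eventually act correctly, and how many mistakes they make on the way. Since Banerjee (1992) [3] and Bikhchandani, Hirshleifer and Welch (1992) [5], most of these models have let each agent know exactly how many came before her.

Gibson (2024) [8] relaxes this assumption by degrees. Each agent sees one previous action, and she puts probability $\gamma$ on her true position. Gibson argues that learning remains complete provided the decision thresholds converge, and illustrates with linear signals that welfare falls as doubt grows. One would like a quantitative version that holds for all signals, saying that agents who are nearly sure of their position do nearly as well as agents who know it.

A restaurant suggests why this may fail. A diner who is unsure how long the place has been open treats the customer ahead of her partly as a typical customer. Typical customers include the poorly informed ones from opening night. She therefore sometimes overrules her predecessor on evidence that is worse than his. These mistakes lower the quality of the typical customer, which justifies her distrust.

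This paper measures the largest possible effect of that feedback. Fix $\gamma\in(0,1)$ and let $x$ be the average error probability with known positions.

- With linear signals, symmetric equilibria multiply $x$ by a factor tending to $1/\gamma$ (Proposition 1).
- Over all of Gibson's signal structures and all population sizes, the worst equilibrium can raise the error to $\sqrt{(1-\gamma)x/2}$, and asymptotically no further (Proposition 2).
- Over the same class, the best equilibrium can raise it to $c(\gamma)x\log(1/x)$, and asymptotically no further (Proposition 3).

Thus no constant-factor welfare guarantee exists for any $\gamma<1$, however the equilibrium is selected. The examples that attain the exact constants vary with $x$ and $\gamma$. Proposition 4 gives fixed signal structures that attain the orders of growth along a sequence of population sizes, up to a squared logarithm for the worst equilibrium.

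### 1.1 Related literature

The model and the linear example are those of Gibson [8]. Corollary 1 below removes the convergence proviso from the learning results of that paper (its Propositions 7 and 12).

The closest other work is Monzón and Rapp (2014) [9]. They show that with unbounded signals and stationary sampling, learning survives position uncertainty. In a simple example they also find that the uncertainty slows learning, though not greatly. The first step of Lemma 2 adapts their idea of averaging the improvement principle over positions. That principle goes back to Banerjee and Fudenberg (2004) [4] and Acemoglu et al. (2011) [1]. A slowdown under complete ignorance of position is therefore not new. The contributions here are the exact worst case at every level of doubt and the separation between best and worst equilibria.

Smith and Sørensen (2000) [11] established the role of unbounded signals. Rosenberg and Vieille (2019) [10] call learning *efficient* when the expected number of mistakes is finite. They characterize efficiency by an integral test, and show that it does not depend on whether agents see the whole history or only their predecessor. Lemma 1(ii) is an estimate of their type. Proposition 4 shows that their conclusion does not extend to Gibson's positional uncertainty.

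Arieli et al. (2025) [2] study how misperceiving the quality of others' signals affects efficiency. There the misperception is a parameter, whereas here it is determined in equilibrium, somewhat as in the cursed equilibrium of Eyster and Rabin (2005) [7]. More recently, Brandl, Huang and Jain (2026) [6] study whether a planner can restore efficiency, and Zhao (2026) [12] studies learning from garbled histories. In both papers agents know their positions.

## 2 Model

Agents $0,1,\dots,N$ act in order. The state $\omega\in\{l,h\}$ has a flat prior. Each agent wants to choose $1$ in state $h$ and $0$ in state $l$. Logarithms are natural.

### 2.1 Private signals

Signals $\theta\in[-1,1]$ are conditionally independent, with densities $f_l,f_h$ that are positive on $(-1,1)$. I maintain assumptions (A1)–(A4) of [8]:

- the densities are continuous;
- $f_h/f_l$ is strictly increasing;
- $f_h/f_l$ tends to $0$ and to $\infty$ at the two ends;
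- $f_l(\theta)=f_h(-\theta)$.

A signal points to action $1$ if $\theta\ge0$ and to action $0$ otherwise. The probability that it points the wrong way is
$$S=\frac{\min\{f_l(\theta),f_h(\theta)\}}{f_l(\theta)+f_h(\theta)}\in[0,\tfrac12].$$
By symmetry $S$ has the same distribution function $F$ in both states. Given $S$ and the state, the signal is wrong with probability $S$.

The function $F$ is continuous and strictly increasing from $[0,\frac12]$ onto $[0,1]$. Conversely, every such function arises: take $f_h(\theta)=1-F^{-1}(1-\theta)$ for $\theta\ge0$ and $f_h(\theta)=F^{-1}(1+\theta)$ for $\theta<0$. I therefore call $F$ the *signal structure*.

For $q>0$ define
$$g(q)=\mathbb E(q-S)^+=\int_0^qF,\qquad T(q)=\mathbb E\min\{S,q\}=q-g(q),$$
$$m(q)=\mathbb E[S\mid S<q]=q-\frac{g(q)}{F(q)}.$$
The function $g$ is convex, and its tangent at $q$ is $s\mapsto F(q)(s-m(q))$. The functions $T$ and $m$ are nondecreasing and at most $\mathbb ES$.

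### 2.2 Observable histories and beliefs

Agent $0$ follows her signal and errs with probability $p_0=\mathbb ES<\frac12$. Agent $n\ge1$ observes $a_{n-1}$. She assigns probability $\gamma$ to position $n$ and probability $(1-\gamma)/(N-1)$ to each other position in $\{1,\dots,N\}$. As in [8], these beliefs are primitives and are not derived from a common prior.

Throughout, $0<\gamma<1$ and $N>1/\gamma$. Put
$$w=\frac{N\gamma-1}{N-1}\in(0,\gamma).$$
Agent $n$ then reasons as if she saw $a_{n-1}$ with probability $w$. With probability $1-w$ she thinks she sees the *pooled action*, that of a uniformly drawn agent among $0,\dots,N-1$.

### 2.3 Equilibrium

**Definition 1.** *A strategy profile is an equilibrium if each agent minimizes her error probability under these beliefs, given the true distribution of each position's action in each state.*

Let $p_n$ be the true error probability of agent $n$, and let $\bar p=\frac1N\sum_{n=0}^{N-1}p_n$. Agent $n$ believes that the action she sees is wrong with probability $q_n=wp_{n-1}+(1-w)\bar p$. I use this notation also for $n=N+1$. Note that $q_1,\dots,q_N$ average to $\bar p$.

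The *cutoff rule* $q$ follows the private signal if $S<q$ and imitates otherwise. Against an action that is wrong with probability $p$, it errs with probability $(1-F(q))p+F(q)m(q)$. This equals $T(p)$ when $q=p$. If the observed action is wrong with the same probability $p<\frac12$ in both states, the cutoff rule $p$ is the unique best response up to null sets.

An equilibrium is *symmetric* if all agents $n\ge1$ use cutoff rules. These are the equilibria computed in [8]. To find them, take a conjectured average $\lambda\in[0,p_0]$ and run the recursion
$$q_n=wp_{n-1}+(1-w)\lambda,\qquad p_n=(1-F(q_n))\,p_{n-1}+F(q_n)\,m(q_n).\tag{1}$$
All terms lie in $(0,p_0]$. Let $\Phi(\lambda)$ be the resulting average of $p_0,\dots,p_{N-1}$. Symmetric equilibria correspond exactly to fixed points of $\Phi$. One exists because $\Phi$ is continuous, $\Phi(0)>0$ and $\Phi(p_0)\le p_0$. From (1),
$$q_n-q_{n+1}=wF(q_n)\big(p_{n-1}-m(q_n)\big)=w\,g(q_n)+(1-w)(q_n-\lambda)F(q_n).\tag{2}$$

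### 2.4 The cost of uncertainty

With known positions the error probabilities are $x_0=p_0$ and $x_n=T(x_{n-1})$. They decrease to $0$, the only fixed point of $T$. Let $\bar x=\frac1N\sum_{n=0}^{N-1}x_n$. The expected number of mistakes among the first $N$ agents is $N\bar x$ with known positions and $N\bar p$ with uncertainty.

**Definition 2.** *With outer suprema taken over all pairs $(F,N)$ for which $\bar x\le x$, let*
$$W_\gamma(x)=\sup_{F,N}\ \sup_{\text{equilibria}}\bar p,\qquad B_\gamma(x)=\sup_{F,N}\ \inf_{\text{equilibria}}\bar p.$$

The inner supremum and infimum range over all equilibria, symmetric or not. All proofs are in the appendix.

## 3 The linear case

The densities $f_h(\theta)=\frac12(1+\theta)$ and $f_l(\theta)=\frac12(1-\theta)$ give $F(s)=2s$.

**Proposition 1.** *Fix $\gamma\in(0,1)$. With linear signals, $N\bar x=\log N+O(1)$, and every symmetric equilibrium satisfies*
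$$N\bar p=\frac{\log N-\log\log N}{\gamma}+O(1).$$

Proposition 8 of [8] lets $N\to\infty$ with $n$ fixed. That limit gives $p_n=p_{n-1}-\gamma(2-\gamma)p_{n-1}^2$, which would suggest $\log N/(\gamma(2-\gamma))$ mistakes. The true number is larger by the factor $2-\gamma$, because the limit omits the feedback from $\bar p$ to late agents. Still, the loss in this example is a constant factor, and the factor tends to $1$ with $\gamma$.

## 4 The general case

### 4.1 The worst equilibrium

**Proposition 2.** *Fix $\gamma\in(0,1)$. For every signal structure, every $N>1/\gamma$ and every equilibrium,*
$$\bar p\le\sqrt{(1-\gamma)\bar x/2}+4\bar x.$$
*The leading term cannot be improved: $W_\gamma(x)\sim\sqrt{(1-\gamma)x/2}$ as $x\to0$.*

The example has a cluster of signals whose error probability lies just below the equilibrium value of $\bar p$. Agents who know their positions soon stop using these signals, because their predecessors have become more accurate. Doubt pulls each cutoff toward $\bar p$ and keeps the cluster in use. The cluster then holds the error near $\bar p$.

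**Corollary 1.** *For every signal structure and every $\gamma\in(0,1)$, $p_n\to0$ as $n\to\infty$, uniformly over $N\ge n$ and over equilibria.*

### 4.2 The best equilibrium

The trap just described relies on pessimistic conjectures, so one might hope to escape it by selecting another equilibrium. This removes most of the loss, but not all. Define
$$R_\gamma(t)=1+\frac{t}{(1-\gamma)(1-t)},\qquad c(\gamma)=\frac1\gamma\,\sup_{0<t<1}\frac{t}{\log R_\gamma(t)}.$$

**Proposition 3.** *For every $\gamma\in(0,1)$,*
$$B_\gamma(x)\sim c(\gamma)\,x\log(1/x)\qquad\text{as }x\to0.$$
*The constant equals $(1-\gamma)/\gamma$ if $\gamma\le\frac12$ and is strictly larger than this if $\gamma>\frac12$. As $\gamma\to1$, $c(\gamma)\sim1/\log\frac1{1-\gamma}$.*

To defeat every optimistic conjecture, there must be a cluster of signals just below each one. A cluster traps agents only if it is heavy compared with all stronger signals combined. The masses must therefore grow geometrically, and there is room for only about $\log(1/x)$ clusters. The variable $t$ measures their spacing and $R_\gamma(t)$ their growth ratio.

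The constant vanishes very slowly as doubt disappears. For instance, $c(0.99)\approx0.135$.

### 4.3 Fixed signal structures

Suppose learning is efficient with known positions, so that $\sum_nx_n<\infty$. By Propositions 2 and 3, every equilibrium then makes $O(\sqrt N)$ expected mistakes and some equilibrium makes $O(\log N)$. The next result shows how close these bounds are to the truth when the signals do not vary with $N$.

**Proposition 4.** *There are two signal structures, each with $\sum_nx_n<\infty$, such that for every $\gamma\in(0,1)$:*

*(i) under the first, for infinitely many $N$, some equilibrium has $N\bar p\ge\sqrt N/\log^2N$;*

*(ii) under the second, for infinitely many $N$, every equilibrium has $N\bar p\ge(1-\gamma)(\log N)/1400$.*

Under the first structure, equilibria with $O(\log N)$ mistakes coexist with equilibria that make nearly $\sqrt N$. Under the second, any amount of doubt destroys efficiency.

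## 5 Concluding remarks

Within Gibson's model, complete learning is robust to positional uncertainty. The number of mistakes is much less robust, and the linear example understates the possible loss. For any fixed amount of doubt, the worst-case error is of order $x\log(1/x)$ under the most favorable equilibrium selection and of order $\sqrt x$ under the least favorable.

The results use symmetric signals and Gibson's subjective beliefs. They do not cover models in which agents receive a random signal about their position and update a common prior.

## References

[1] Acemoglu, D., Dahleh, M. A., Lobel, I., and Ozdaglar, A. (2011). "Bayesian learning in social networks." *Review of Economic Studies*, 78, pp. 1201–1236.

[2] Arieli, I., Babichenko, Y., Müller, S., Pourbabaee, F., and Tamuz, O. (2025). "The hazards and benefits of condescension in social learning." *Theoretical Economics*, 20.

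[3] Banerjee, A. V. (1992). "A simple model of herd behavior." *Quarterly Journal of Economics*, 107, pp. 797–817.

[4] Banerjee, A., and Fudenberg, D. (2004). "Word-of-mouth learning." *Games and Economic Behavior*, 46, pp. 1–22.

[5] Bikhchandani, S., Hirshleifer, D., and Welch, I. (1992). "A theory of fads, fashion, custom, and cultural change as informational cascades." *Journal of Political Economy*, 100, pp. 992–1026.

[6] Brandl, F., Huang, W., and Jain, A. (2026). "On the inefficiency of social learning." arXiv:2602.08812.

[7] Eyster, E., and Rabin, M. (2005). "Cursed equilibrium." *Econometrica*, 73, pp. 1623–1672.

[8] Gibson, C. (2024). "Social learning with limited histories." Working paper.

[9] Monzón, I., and Rapp, M. (2014). "Observational learning with position uncertainty." *Journal of Economic Theory*, 154, pp. 375–402.

[10] Rosenberg, D., and Vieille, N. (2019). "On the efficiency of social learning." *Econometrica*, 87, pp. 2141–2168.

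[11] Smith, L., and Sørensen, P. (2000). "Pathological outcomes of observational learning." *Econometrica*, 68, pp. 371–398.

[12] Zhao, Z. (2026). "Social learning against garbling." arXiv:2608.16599.

## A1. Appendix

The lemmas cited here are proved in Section A2, independently of the propositions. Write $\rho=(1-w)p_0/N$. I repeatedly use the elementary bound
$$\frac1N\sum_{n=0}^{N-1}\Big(1-\frac kN\Big)^n\ \ge\ \frac{1-e^{-k}}k\ \ge\ \frac1{1+k},\qquad0<k\le N.\tag{3}$$

### Proof of Proposition 1

Here $g(q)=q^2$, $m(q)=q/2$ and $p_0=\frac14$. Since $1/x_n-1/x_{n-1}=1/(1-x_{n-1})$, we have $x_n\le1/(n+4)$ and then $1/x_n=n+O(\log n)$. Hence $N\bar x=\log N+O(1)$.

Fix a symmetric equilibrium and let $M=N\bar p$. By (2),
$$r_n:=1-\frac{q_{n+1}}{q_n}=w(2p_{n-1}-q_n),\qquad\text{so}\qquad\sum_{n=1}^Nr_n=wM.$$
Also $|r_n|\le2q_n\le\frac12$, so $r_n\le-\log(1-r_n)\le r_n+4q_n^2$. Summing the last inequality of Lemma 2 gives $\sum_{n=1}^Nq_n^2\le q_1+N\rho\le\frac12$. Therefore
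$$wM=\log(q_1/q_{N+1})+O(1).$$

Some $n<N$ has $p_n\le\bar p$. By (1) and $m(q)<q$, all later errors are also at most $\bar p$. Thus $(1-w)\bar p\le q_{N+1}\le\bar p$, while $w/4\le q_1\le1/4$. It follows that $wM=\log(N/M)+O(1)$.

Since $M\ge\frac14$, this gives $M=O(\log N)$, and then $\log M=\log\log N+O(1)$. The claim follows from $w=\gamma+O(1/N)$. $\square$

### Proof of Proposition 2

*Upper bound.* Define $y$ by $g(y)=\rho$, so that $y\ge\rho$. Lemmas 2 and 3 give
$$q_{n+1}\le x_n+y,\qquad0\le n\le N.\tag{4}$$
Averaging over $n<N$ yields $\bar p\le\bar x+y$.

Suppose $y\le p_0$. Lemma 1(i) gives $y^2\le\bar xy+N\rho\bar x$, so $y\le\bar x+\sqrt{N\rho\bar x}$. Since $p_0\le\min\{\frac12,N\bar x\}$,
$$N\rho=(1-\gamma)\Big(p_0+\frac{p_0}{N-1}\Big)\le(1-\gamma)\big(\tfrac12+2\bar x\big).$$
Hence $\bar p\le(2+\sqrt2)\bar x+\sqrt{(1-\gamma)\bar x/2}$.

Suppose instead $y>p_0$. Then $g(p_0)\le p_0/N$, and Lemma 1(i) gives $x_n\ge p_0(1-n/N)$. So $2\bar x\ge p_0(1+1/N)\ge\bar p$, where the last step is Lemma 2.

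*Lower bound.* Now let $y>0$ be a small parameter. Put $k=(1-\gamma)(\frac12-3y)/y$ and $K=y^{-4}$, and take $N$ very large given $y$. Begin with the atomic law under which $S=0$ with probability $k/N$, $S=y$ with probability $K/N$, and $S=\frac12$ otherwise. Set
$$u=\frac{yK}{k+K},\qquad\lambda=u+\frac{\frac12-2y}{k+K}.$$
Then $m(q)=u$ for $y<q<\frac12$, and
$$(1-w)(\lambda-u)\ge(1-\gamma)(\lambda-u)>\frac{yk}{k+K}=y-u.$$
In particular $\lambda>y$. Also $\lambda<p_0=\frac12-O(1/N)$.

Run (1) with this $\lambda$. By induction, $y<q_n<\frac12$ and $p_n-u=(p_0-u)(1-\frac{k+K}N)^n$. By (3), for small $y$ and large $N$,
$$\Phi(\lambda)\ge u+\frac{(p_0-u)(1-e^{-k-K})}{k+K}>\lambda.$$

On $[0,\frac12]$ we have $Ng(v)=kv+K(v-y)^+$. Apply Lemma 1(ii) with $\zeta=0$, splitting the integral at $y(1+y)$. This gives
$$\bar x\le\frac1N+\frac{y(1+y)}k+\frac1{yK}=(1+O(y))\frac{2y^2}{1-\gamma}.$$

Keep $N$ fixed and approximate the atomic law weakly by signal structures. No $q_n$ is an atom, so $\Phi(\lambda)$ converges, as do $p_0$ and $\bar x$. A close enough approximation therefore satisfies both estimates. Since $\Phi(p_0)\le p_0$, it has an equilibrium with $\bar p>\lambda>y$.

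Given $\varepsilon\in(0,1)$ and small $x$, the choice $y=(1-\varepsilon)\sqrt{(1-\gamma)x/2}$ makes $\bar x\le x$. $\square$

### Proof of Corollary 1

By (4), $wp_n\le q_{n+1}\le x_n+g^{-1}(1/N)$. As $n\to\infty$ with $N\ge n$, the right side tends to $0$ and $w\to\gamma$. $\square$

### Proof of Proposition 3

**The constant.** With $\kappa=\gamma/(1-\gamma)$,
$$R_\gamma(t)=\frac{1+\kappa t}{1-t},\qquad(\log R_\gamma)'(t)=\frac1{(1-\gamma)(1+\kappa t)(1-t)}.$$
If $\kappa\le1$, the derivative is at least $1/(1-\gamma)$, with equality at $0$. So $c(\gamma)=(1-\gamma)/\gamma$. If $\kappa>1$, the derivative is below $1/(1-\gamma)$ for small $t>0$, so $c(\gamma)$ is strictly larger.

For all $\gamma$,
$$\log R_\gamma(t)\ge t\log(1+\kappa)+t\ge\frac t\gamma\log(1+\kappa),$$
using $\log(1+\kappa)\le\kappa$. Hence $c(\gamma)\le1/\log\frac1{1-\gamma}$. Letting $\gamma\to1$ at fixed $t$, and then $t\to1$, gives the matching asymptotic lower bound.

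**Upper bound.** Fix $\varepsilon\in(0,\frac14)$ and a pair $(F,N)$ with $\bar x\le x$. Constants in this part depend only on $\gamma$ and $\varepsilon$. Let $\lambda^*$ be the least fixed point of $\Phi$, so that $\Phi(\lambda)>\lambda$ on $[0,\lambda^*)$.

Since $\lambda^*\le p_0\le Nx$, bounded values of $N$ give $\lambda^*=O(x)$. We may therefore assume
$$w\ge\frac{\gamma}{1+\varepsilon},\qquad\frac N{N-1}\le1+\varepsilon,\qquad N\ge\frac4\varepsilon.$$

*Step 1: the range of $F$.* Let $A\ge2$ be a large constant, chosen in Step 2. Put $I=[Ax,\ \lambda^*-x/\varepsilon]$. If $I$ is empty we are done.

Lemma 1(i) at $y=Ax$ gives $NF(Ax)\ge Ng(Ax)/(Ax)\ge A-1$. For $s\in I$, Lemma 2 gives
$$F(s)\,x/\varepsilon\le g(\lambda^*)\le p_0/N\le\min\{x,1/N\}.$$
Hence
$$\frac{A-1}N\le F(s)\le\min\Big\{\varepsilon,\frac1{Nx}\Big\}\qquad\text{for }s\in I.\tag{5}$$

*Step 2: every low conjecture nearly stalls.* Suppose $[\lambda-2x,\lambda]\subset I$ and run (1). I claim that some $n\le N$ satisfies
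$$q_n\ge z:=\lambda-(1+3\varepsilon)x\qquad\text{and}\qquad p_{n-1}-m(q_n)\le\varepsilon x.\tag{6}$$

Convexity gives $(q-\lambda)F(q)\ge g(q)-g(\lambda)$. So (2) implies $q_{n+1}\le T(q_n)+g(\lambda)$, and Lemma 3 gives $q_n\le\lambda+x_{n-1}$. Since $x_n$ decreases,
$$\sum_{n=1}^N(q_n-\lambda)^+\le Nx,\qquad q_n\le\lambda+Nx/n\quad(n\le N).\tag{7}$$

Suppose (6) never holds, and let $z'=\lambda-(1+\varepsilon)x$. By (2) and (5):

- if $q_n\ge z$, then $q_n-q_{n+1}\ge w\varepsilon x(A-1)/N$;
- if $q_n<z$, then $\lambda-q_{n+1}\ge(1-\varepsilon)(\lambda-q_n)\ge(1+\varepsilon)x$.

So once the sequence is at most $z'$, it stays at most $z'$.

Let $\delta=\varepsilon/4$. By (7), $q_{\lceil\delta N\rceil}\le\lambda+x/\delta$. The sequence then remains above $z'$ for at most $(1/\delta+2)N/(w\varepsilon(A-1))$ further steps. Choose $A$ so that this is at most $\delta N$. Then $q_n>z'$ for at most $2\delta N+1\le3\delta N$ indices. By (7),
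$$wN(\Phi(\lambda)-\lambda)=\sum_{n=1}^N(q_n-\lambda)\le Nx-(1-3\delta)(1+\varepsilon)Nx\le0.$$
This contradicts $\lambda<\lambda^*$ and proves the claim.

*Step 3: stalls force geometric growth.* Put $\tau=\varepsilon x/(1-\gamma)$ and $D=(1+3\varepsilon)x/w+3\tau$. Take $v\in I$ with $v\ge Ax+2D$. Apply Step 2 to $\lambda=v-\tau$, and call the resulting cutoff $s=q_n$. We have
$$p_{n-1}=\lambda+\frac{s-\lambda}w,\qquad s-m(s)=w\big(p_{n-1}-m(s)\big)+(1-w)\big(\lambda-m(s)\big).$$
With (6), these give
$$m(s)\ge v-D+\tau,\qquad0<s-m(s)\le(1-w)(v-m(s)).\tag{8}$$
In particular $m(s)<s<v$ and $s\in I$.

If $Ax+2D\notin I$, then $\lambda^*=O(x)$. Otherwise obtain $s_0$ from $v=Ax+2D$. Write $m_j=m(s_j)$. As long as $m_j+D\in I$, obtain $s_{j+1}$ from $v=m_j+D$.

By (8), $d_j=m_{j+1}-m_j$ lies in $[\tau,D)$. The process therefore stops at some index $J$, with $m_J+D>\lambda^*-x/\varepsilon$.

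Since $g$ lies above its tangent at $s_j$,
$$F(s_{j+1})(s_{j+1}-m_{j+1})=g(s_{j+1})\ge F(s_j)(s_{j+1}-m_j).$$
Combining this with (8),
$$\frac{F(s_{j+1})}{F(s_j)}\ge1+\frac{d_j}{(1-w)(D-d_j)}=R_w(d_j/D).$$
Now $(1-\gamma)/(1-w)=(N-1)/N$. Concavity of the logarithm therefore gives $\log R_w(t)\ge\frac{N-1}N\log R_\gamma(t)$. By the definition of $c(\gamma)$,
$$d_j\le(1+\varepsilon)\,\gamma c(\gamma)\,D\,\log\frac{F(s_{j+1})}{F(s_j)}.$$
Sum over $j$. By (5), $F(s_J)/F(s_0)\le1/x$. Also $m_0<Ax+2D$. Hence
$$\lambda^*\le(1+\varepsilon)\,\gamma c(\gamma)\,D\log(1/x)+O(x).$$
The ratio $\gamma D/x$ is at most a quantity that tends to $1$ as $\varepsilon\to0$. This proves the upper bound.

**Lower bound.** Fix $t,\varepsilon\in(0,1)$ and let $x$ be small.

*Step 1: the signal structure.* Put
$$R=R_\gamma(t),\quad L=\log\frac1x,\quad D=\frac{(1-\varepsilon)x}\gamma,\quad d=tD,\quad a=\frac\gamma4,\quad C=\frac ax,\quad\xi=x^2.$$
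Let $J=\lfloor\log(C/L^3)/\log R\rfloor$ and $\nu_j=CR^{j-J}$ for $0\le j\le J$. Then $\nu_0\ge L^3$ and $\nu_J=C$. Let
$$\Lambda=Jd=(1+o(1))\frac{(1-\varepsilon)t}{\gamma\log R}\,xL.$$

Consider the measure with

- mass $\nu_0$ at $z_0=0$,
- mass $\nu_j-\nu_{j-1}$ at $z_j=jd+(1-\gamma)(D-d)$, for $1\le j\le J$,
- mass $x^{-2}$ at $a$.

The definition of $R$ gives $\nu_j(z_j-jd)=\nu_{j-1}(z_j-(j-1)d)$. By induction, the conditional mean of this measure on $[0,z_j]$ is $jd$.

Spread each atom uniformly over an interval of length $\zeta$ to its right, and add $\zeta$ times Lebesgue measure on $[0,\frac12]$. Call the resulting cumulative function $H$. It is Lipschitz and strictly increasing, with $H(0)=0$. Choose $\zeta\le\xi$ so small that the conditional mean on $[0,z_j+\xi]$ is at least $jd-\xi$ for every $j$.

Now take $N$ very large, and let $F$ be the completion of $H/N$ given by Lemma 5. That lemma applies because $H$ is Lipschitz and $\int_0^{1/2}H\ge1$. Thus all equilibria are symmetric, $p_0\ge\frac13$, and $F=H/N$ on $[0,p_0]$. For $N$ large, we also have $F\le x$ on $[0,p_0]$.

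*Step 2: known positions.* Let $b=z_J+\xi=O(xL)$. For $v\le\frac12$,
$$Ng(v)\ge\max\big\{\nu_0(v-\xi),\ C(v-b),\ x^{-2}(v-a-\xi)\big\}.$$
Apply Lemma 1(ii) with lower limit $2\xi$. Use these three bounds respectively on $[2\xi,Lb]$, $[Lb,a+\sqrt x]$ and $[a+\sqrt x,\frac12]$. Then
$$\bar x\le\frac1N+2\xi+\frac{2Lb}{\nu_0}+\frac{a+\sqrt x}{C(1-1/L)}+O(x^{3/2})=(1+o(1))x.$$

*Step 3: no equilibrium has $\bar p\le\Lambda$.* Fix $\lambda\in(0,\Lambda]$ and put $D'=D+2\xi/(1-\gamma)$.

If $\lambda\le D'$, let $u=0$. Otherwise choose $j\in\{1,\dots,J\}$ with $(j-1)d\le\lambda-D'<jd$, and let $u=jd-\xi$. In the second case $\gamma u+(1-\gamma)\lambda\ge z_j+\xi$, where $m$ is at least $u$. In both cases Lemma 4(i) applies, and
$$0\le\lambda-u\le D+O(x^2).$$

Let $P=(a-\Lambda)/\gamma$, so that $P=\frac14-o(1)$ and $P<p_0$. Whenever $p_{n-1}\le P$ we have $q_n\le a$, and hence $F(q_n)\le(C+1)/N$. I claim that for every $n$,
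$$p_n-u\ge(P-\Lambda)(1-x)\Big(1-\frac{C+1}N\Big)^n.$$
This is clear if $p_n>P$. Otherwise apply Lemma 4(i) repeatedly, starting from the last index $i<n$ with $p_i>P$. The first step contributes a factor at least $1-x$. Each later step contributes a factor at least $1-(C+1)/N$.

By (3), uniformly in $\lambda$,
$$\Phi(\lambda)-u\ge\frac{1-o(1)}{4C}=(1-o(1))\frac x\gamma>D+O(x^2).$$
So $\Phi(\lambda)>\lambda$, and every equilibrium has $\bar p>\Lambda$.

Running the construction with $(1-\varepsilon)x$ in place of $x$ ensures $\bar x\le x$. Thus
$$\liminf_{x\to0}\frac{B_\gamma(x)}{x\log(1/x)}\ge\frac{(1-\varepsilon)^2\,t}{\gamma\log R_\gamma(t)}.$$
Let $\varepsilon\to0$ and take the supremum over $t$. $\square$

### Proof of Proposition 4

*(i)* Let $s_1=e^{-10}$, $s_{k+1}=e^{-1/s_k}$ and $L_k=\log(1/s_k)$. Let $U_k$ be the uniform distribution function on $[s_k-s_k^2,s_k]$, and put
$$H(s)=\frac{s\log^2(e^2/s)}{100}+\sum_{k\ge1}\frac{U_k(s)}{L_k}.$$
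This function is continuous and strictly increasing on $[0,\frac12]$, with $H(0)=0$ and $H(\frac12)<1$. Obtain $F$ by adding the remaining mass uniformly on $[\frac14,\frac12]$.

Since $g(v)\ge\frac v2F(\frac v2)\ge v^2\log^2(e^2/v)/400$, Lemma 1(ii) gives $\sum_nx_n<\infty$.

On $[0,s_k]$ the terms with index below $k$ vanish. Those with index above $k$ total at most $2/L_{k+1}=2s_k$. So
$$g(s_k)\le s_k^2\Big(\frac{(L_k+2)^2}{100}+3\Big)\le s_k^2L_k^2,\qquad F(s_k)\ge\frac1{L_k}.$$
Take $N=\lfloor s_k^{-2}L_k^{-4}\rfloor$. Then $Ng(s_k)/F(s_k)\le1/L_k\to0$.

For large $k$, Lemma 4(ii) gives some $\lambda>s_k$ with $\Phi(\lambda)>\lambda$. Hence some equilibrium has $\bar p>s_k$. Finally, $Ns_k\sim\sqrt N/L_k^2\sim4\sqrt N/\log^2N$.

*(ii)* Let $\ell_1>0$ be small, $\ell_{k+1}=\ell_k^2$, and now $L_k=\frac14\log(1/\ell_k)$. Define
$$V_k(s)=\sqrt{\ell_k}\,\big(e^{s/\ell_k-1}-1\big)\qquad\text{for }\ell_k\le s\le L_k\ell_k,$$
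with $V_k$ equal to zero to the left of this interval and constant to the right. Put $H(s)=\sqrt s/8+\sum_kV_k(s)$.

We have $V_k\le\ell_k^{1/4}$ and $sV_k'(s)\le L_k\ell_k^{1/4}$. So $sH(s)$ has Lipschitz constant at most
$$\frac3{16\sqrt2}+\sum_k(1+L_k)\ell_k^{1/4},$$
which is below $\frac14$ for small $\ell_1$. Let $F$ be the completion of $H$ from Lemma 5. Since $g(v)\ge v^{3/2}/12$, Lemma 1(ii) gives $\sum_nx_n<\infty$.

Let $q=v\ell_k$ with $1\le v\le L_k$. On $[0,q]$ the $V_j$ with $j<k$ vanish, and those with $j>k$ total at most $2\sqrt{\ell_k}$. Hence
$$F(q)\ge\tfrac18\sqrt{\ell_k}\,e^{v-1},\qquad g(q)\le\ell_k^{3/2}\big(3v^{3/2}+e^{v-1}\big)\le7\ell_k^{3/2}e^{v-1}.$$
Also $g(q)/F(q)\le q$ for every $q$. So $g/F\le56\ell_k$ on all of $(0,L_k\ell_k]$.

Take $N=\lfloor(1-\gamma)/(336\ell_k)\rfloor$ with $k$ large. As $p_0\ge\frac13$, Lemma 4(ii) applies to every $q\le L_k\ell_k$. Together with $\Phi\ge p_0/N$, it gives $\Phi(\lambda)>\lambda$ on $[0,L_k\ell_k]$.

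By Lemma 5 all equilibria are symmetric. Each therefore has
$$N\bar p>NL_k\ell_k\sim\frac{(1-\gamma)\log N}{1344}.\qquad\square$$

## A2. Useful Lemmas

**Lemma 1.** *Let $S$ have any law on $[0,\frac12]$ with $g>0$ on $(0,\infty)$.*

*(i) If $0<y\le p_0$, then $x_n\ge y(1-g(y)/y)^n$ and $\bar x\ge y^2/(y+Ng(y))$.*

*(ii) For every $\zeta\in[0,\frac12]$,*
$$N\bar x\le p_0+N\zeta+\int_\zeta^{1/2}\frac{v\,dv}{g(v)}.$$

*Proof.* (i) Convexity gives $T(v)\ge(1-g(y)/y)v$ for $v\le y$. Since $T$ is nondecreasing and $x_0\ge y$, the first bound follows by induction. The second follows from (3).

(ii) For $n\ge1$,
$$x_n=\frac{x_n(x_{n-1}-x_n)}{g(x_{n-1})}\le\int_{x_n}^{x_{n-1}}\frac{v\,dv}{g(v)}.$$
Sum this over the terms with $x_n>\zeta$, and bound the other terms by $\zeta$. $\square$

**Lemma 2.** *In every equilibrium,*
$$g(\bar p)\le\frac{p_0}N,\qquad\bar p\le p_0+\frac{p_0}N,\qquad q_n\le p_0+\rho\quad(1\le n\le N+1),$$
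$$q_{n+1}\le T(q_n)+\rho\quad(1\le n\le N).$$

*Proof.* Let $e^*$ be the least error probability attainable against the pooled action, and let $\sigma^*$ be a rule that attains it. Let $e_n\ge e^*$ be the error of agent $n$'s rule against the pooled action. Her subjective error is $wp_n+(1-w)e_n$, and this is at most her subjective error from using $\sigma^*$.

The error of a fixed rule is affine in the conditional distributions of the observed action. The distributions that agents $1,\dots,N$ believe they face average to the pooled one. Averaging over these agents therefore gives
$$w\Big(\bar p+\frac{p_N-p_0}N\Big)+(1-w)e^*\le e^*,\qquad\text{so}\qquad\bar p-e^*\le\frac{p_0}N.$$
The cutoff rule $\bar p$ shows that $e^*\le T(\bar p)\le p_0$. This proves the first two bounds, and also $q_1\le p_0+\rho$.

Agent $n$ could use the cutoff rule $q_n$, so $wp_n+(1-w)e_n\le T(q_n)$. Therefore
$$q_{n+1}=wp_n+(1-w)\bar p\le T(q_n)+(1-w)(\bar p-e^*)\le T(q_n)+\rho\le p_0+\rho.\qquad\square$$

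**Lemma 3.** *Let $y\ge0$. If a nonnegative sequence satisfies $q_1\le p_0+y$ and $q_{n+1}\le T(q_n)+g(y)$, then $q_{n+1}\le x_n+y$.*

*Proof.* The function $T$ is nondecreasing. It is also subadditive, because $v\mapsto\min\{S,v\}$ is. By induction,
$$q_{n+1}\le T(x_{n-1}+y)+g(y)\le x_n+T(y)+g(y)=x_n+y.\qquad\square$$

**Lemma 4.** *(i) Let $u\le\lambda\le p_0$, and suppose that $q=\gamma u+(1-\gamma)\lambda$ satisfies $q>0$ and $m(q)\ge u$. Then along (1), for every $n\ge1$,*
$$p_n-u\ge(1-F(q_n))(p_{n-1}-u)\ge0.$$

*(ii) If $0<q\le p_0/4$ and $g(q)/F(q)\le(1-\gamma)p_0/(2N)$, then $\Phi(\lambda)>\lambda$ at $\lambda=q+\gamma p_0/(2N)$.*

*Proof.* (i) If $p_{n-1}\ge u$, then $q_n\ge wu+(1-w)\lambda\ge q$, because $w\le\gamma$. So $m(q_n)\ge u$. Substitute this in (1) and use induction.

(ii) Take $u=\lambda-p_0/(2N)$. Then $\gamma u+(1-\gamma)\lambda=q$ and $m(q)=q-g(q)/F(q)\ge u$. By (i), every $p_n$ is at least $u$. Since $u\le p_0/4$,
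$$\Phi(\lambda)\ge u+\frac{p_0-u}N\ge u+\frac{3p_0}{4N}>\lambda.\qquad\square$$

**Lemma 5.** *Let $H$ be continuous and strictly increasing on $[0,\frac12]$ with $H(0)=0$, and suppose $s\mapsto sH(s)$ is $\frac14$-Lipschitz. Put $\eta=\frac14\int_0^{1/2}H$. Define the completion of $H$ as*
$$F=H+\big(1-H(\tfrac12)\big)U,$$
*where $U$ is the uniform distribution function on $[\frac12-\eta,\frac12]$. Then $F$ is a signal structure and $\frac13\le p_0\le\frac12-4\eta$. If $N\ge1/(4\eta)$, every equilibrium is symmetric.*

*Proof.* The Lipschitz condition gives $H\le\frac14$, so $\eta\le\frac1{32}$ and $F$ is a signal structure. Moreover,
$$p_0\ge\tfrac34\big(\tfrac12-\eta\big)\ge\tfrac13,\qquad p_0=\tfrac12-\int_0^{1/2}F\le\tfrac12-4\eta.$$

Fix an equilibrium. By Lemma 2, $q_n\le\frac12-2\eta$. Write
$$\alpha_n=\Pr(a_n=1\mid l),\qquad\beta_n=\Pr(a_n=0\mid h),\qquad\delta_n=\alpha_n-\beta_n.$$
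Let $\bar\delta$ be the average of $\delta_0,\dots,\delta_{N-1}$. After relabeling states and actions if necessary, $\bar\delta\ge0$. I show by induction that $\delta_n\le0$, starting from $\delta_0=0$.

Let $\hat\alpha,\hat\beta$ be the error probabilities that agent $n$ attributes to the action she sees. Then $\hat\alpha+\hat\beta=2q_n$, and
$$\hat\delta:=\hat\alpha-\hat\beta=w\delta_{n-1}+(1-w)\bar\delta.$$
She overturns an observed action $i$ exactly when her signal disagrees with it and $S<t_i$, where
$$t_1=\frac{\hat\alpha}{1+\hat\delta},\qquad t_0=\frac{\hat\beta}{1-\hat\delta},\qquad t_1-t_0=\hat\delta\,\frac{1-2q_n}{1-\hat\delta^2}.$$
Both thresholds are at most $2q_n/(1+2q_n)\le\frac12-\eta$, and $F=H$ up to that point. Since $\hat\delta^2\le2q_n$, the difference $t_1-t_0$ has the sign of $\hat\delta$ and absolute value at most $|\hat\delta|$.

Let $Y(t)=\int_0^t(1-s)\,dF$ and $Z(t)=\int_0^ts\,dF$. Then
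$$\alpha_n=\alpha_{n-1}(1-Y(t_1))+(1-\alpha_{n-1})Z(t_0),$$
$$\beta_n=\beta_{n-1}(1-Y(t_0))+(1-\beta_{n-1})Z(t_1).$$
Subtracting,
$$\delta_n=\big(1-Y(t_1)-Z(t_0)\big)\delta_{n-1}-\int_{t_0}^{t_1}\big[\beta_{n-1}(1-s)+(1-\beta_{n-1})s\big]\,dF(s).$$
The coefficient of $\delta_{n-1}$ is at least $1-F(\max\{t_0,t_1\})\ge\frac34$.

Suppose $\delta_{n-1}\le0$. If $\hat\delta\ge0$, then $t_1\ge t_0$ and so $\delta_n\le0$.

If $\hat\delta<0$, then $0<t_0-t_1\le|\hat\delta|\le w|\delta_{n-1}|$. Also $w\beta_{n-1}\le\hat\beta\le2t_0$. The absolute value of the integral is therefore at most
$$\frac3w\,t_0\big(F(t_0)-F(t_1)\big)\le\frac3w\big(t_0F(t_0)-t_1F(t_1)\big)\le\frac{3(t_0-t_1)}{4w}\le\frac34|\delta_{n-1}|.$$
Again $\delta_n\le0$.

Since $\bar\delta\ge0$, it follows that $\delta_n=0$ for all $n<N$. Every agent then has $\hat\delta=0$ and $t_0=t_1=q_n$, so she uses a cutoff rule. $\square$
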